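\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{asmp}{Assumptions}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\bm{R}}
\newcommand{\I}{\bm{I}}
\newcommand{\A}{\bm{A}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\spec}{\sigma_{\bm{\pi}_1}(\bm{R})}

\begin{document}

\title{Random walks without North, North-East and East steps:\\
a short proof of the spectral properties of the rate matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we consider an ergodic nearest neighbour random walk in the quadrant that satisfies the usual drift and non-triviality conditions and has no interior transitions to the North, North-East and East. Kapodistria and Palmowski derived from the compensation approach that, under the equilibrium vector $\bpi_1$ of the first level, the rate matrix $\R$ of such a walk has a countable spectrum of eigenvalues that can accumulate only at zero. We give a short, self-contained proof, in which no series of product-forms is constructed. One inequality for a root of the kernel shows that $\bpi_1(\alpha\I-\R)^{-1}$ continues meromorphically to all $\alpha\neq0$, and every pole is then an eigenvalue. Two simplifying assumptions of the original proof are not needed. Furthermore, we deduce that $\R$ is compact on a suitable Hilbert space containing $\bpi_1$.

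\medskip\noindent
{\bf Keywords}: Random walks; Matrix geometric approach; Spectrum; Meromorphic continuation.
\end{abstract}

\section{Introduction}
The aim of this work is to give a simpler proof of the main theorem of Kapodistria and Palmowski \cite[Theorem~5.1]{KP}. A nearest neighbour random walk in the quadrant is a Quasi-Birth-Death (QBD) process with infinitely many phases, and the equilibrium vectors of its levels obey $\bpi_{n+1}=\bpi_n\R$, $n\geq1$, for an infinite matrix $\R$. The theorem concerns stable walks with no interior transitions to the North, North-East and East (see Assumptions~\ref{asmp}). It states that, under $\bpi_1$, the spectrum of $\R$ is at most countable, consists of eigenvalues and accumulates only at $0$, that its nonzero points are poles of the resolvent, and that $0$ is in the spectrum of $\R$.

In \cite{KP}, these properties are read off from the singularities of $\bpi_1(\alpha\I-\R)^{-1}$, and this is how we understand the words ``under $\bpi_1$''. We prove the theorem in this form in Theorem~\ref{main}. Theorem~\ref{compact} adds that all its assertions hold for the ordinary spectrum of $\R$ on a Hilbert space that contains $\bpi_1$. Some restriction of this kind is necessary, see Remark~\ref{disc}.

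\subsection{Literature overview}
Regarding the theorem itself, the proof in \cite{KP} starts from the expansion of the equilibrium distribution as a series of product-forms \cite[Theorem~2.33]{Adan}, obtained with the compensation approach of Adan, Wessels and Zijm \cite{AWZ}. Most of the work lies in that expansion. One has to find the starting pairs, construct the terms and their coefficients, determine their asymptotics, prove absolute convergence, and fit the resulting solutions to the equations near the origin. In \cite[Assumptions~2.2]{KP}, it is further supposed that there is a single starting pair and that the series is valid in every state except the origin. We use none of these steps and neither assumption.

Regarding probability generating functions (PGFs), continuation along the zeros of the kernel is a classical idea. Kingman \cite{Kingman} obtained meromorphic PGFs for the symmetric shortest queue, and Cohen \cite{CohenSQ} gave a simple derivation for that model from the functional equation. The closest work to ours is \cite{Cohen}, where Cohen represents the PGF of walks of the present type by meromorphic functions. Thus the conclusion of Proposition~\ref{scalar} below, and the idea of continuing the two boundary functions in turn, are not new. Another route uses a rational parametrisation of the kernel curve, see \cite[Chapter~6]{FIM} and, for counting problems, \cite{DHRS}. Domains of convergence are also enlarged iteratively in the study of tail asymptotics \cite{KM}.

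Our simplification is to derive everything we need about the kernel from the single inequality \eqref{key}, and to carry the continuation over to the vector $\bpi_1(\alpha\I-\R)^{-1}$ in norm. No branch points or starting pairs have to be located, no parametrisation is used, and reducible kernels need no separate treatment. The inequality combines two known ingredients. One is the monotone iteration for the matrix $\bm{G}$ of a QBD \cite{LR}, in scalar form. The other is the scaling property \eqref{scale}, a version of which is used in \cite[Lemma~3]{HRT} to sum compensation series for harmonic functions.

\subsection{Background: finite phases}
With finitely many phases, the function $\bPhi(\alpha)=\bpi_1(\alpha\I-\R)^{-1}$ is rational. At a pole $\alpha_0$, the identity $\bPhi(\alpha)(\alpha\I-\R)=\bpi_1$ forces the leading Laurent coefficient $\bm{p}$ to satisfy $\bm{p}\R=\alpha_0\bm{p}$. This argument works for any bounded operator. So, with infinitely many phases, the task is to show that $\R$ is bounded and that $\bPhi$ is meromorphic away from $0$.

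\medskip
The paper is organised as follows. Section~\ref{sec-model} sets up the model, Section~\ref{sec-eq} treats the kernel and the boundary PGFs, and Section~\ref{sec-main} completes the proof of the theorem. The remaining sections are complements: the Hilbert space version and the form of the eigenvectors in Section~\ref{sec-further}, an example in Section~\ref{sec-jsq}, and conclusions in Section~\ref{sec-concl}.

\section{Model description}\label{sec-model}
We consider a continuous time Markov chain on the states $(n,m)\in\mathbb{Z}_+^2$. A step $(s,t)\in\{-1,0,1\}^2\setminus\{(0,0)\}$ has rate $q_{s,t}$ if $n,m>0$, rate $h_{s,t}$ if $n>0=m$, rate $v_{s,t}$ if $n=0<m$, and rate $r_{s,t}$ at the origin. Steps leaving the quadrant have rate zero. We write
\[
q=\sum_{s,t}q_{s,t},\qquad q_S=\sum_s q_{s,-1},\qquad q_W=\sum_t q_{-1,t},
\]
and denote the drifts by
\[
(M_x,M_y)=\sum_{s,t}(s,t)\,q_{s,t},\qquad
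(M'_x,M'_y)=\sum_{s,t}(s,t)\,h_{s,t},\qquad
(M''_x,M''_y)=\sum_{s,t}(s,t)\,v_{s,t}.
\]
The following assumptions, all taken from \cite{KP}, hold throughout.

\begin{asmp}\label{asmp}\leavevmode
\begin{itemize}
\item[i)] Forbidden steps: $q_{s,t}=0$ whenever $s+t>0$.
\item[ii)] Non-triviality: $q_S$, $q_W$ and the reflecting rates $M'_y$, $M''_x$ are positive.
\item[iii)] Stability: the chain is ergodic (irreducible and positive recurrent), $(M_x,M_y)\neq(0,0)$, and
\begin{equation}\label{drift}
M_xM'_y<M_yM'_x\ \text{ if } M_y<0,\qquad\quad M_yM''_x<M_xM''_y\ \text{ if } M_x<0.
\end{equation}
\end{itemize}
\end{asmp}

By i), $M_x+M_y\leq0$, so at least one of $M_x$ and $M_y$ is negative. Hence \eqref{drift} is the stability condition of \cite[Theorem~1.2.1]{FIM} used in \cite[Section~3]{KP}. Note that the assumptions are symmetric in the two coordinates.

\subsection{QBD structure}
Let $n$ be the level, let $\pi_{n,m}$ be the equilibrium distribution, and set $\bpi_n=(\pi_{n,0},\pi_{n,1},\ldots)$. Let $\A_1$, $\A_0$, $\A_{-1}$ be the blocks of the generator leading from a level $n\geq1$ to the levels $n+1$, $n$, $n-1$. Let $N_{i,j}$ be the expected time spent in $(1,j)$ before the first visit to level $0$, starting from $(1,i)$. The rate matrix is $\R=\A_1\bm{N}$, and the basic relation of the matrix geometric approach \cite[Chapter~6]{LR} is
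\begin{equation}\label{mg}
\bpi_n=\bpi_1\R^{n-1},\qquad n\geq1.
\end{equation}
Matrices act on row vectors in the complex space $\ell^1$, whose norm is denoted by $\|\cdot\|$.

\begin{prop}\label{bounded}
The matrix $\R$ is a bounded operator on $\ell^1$, and $\bm{w}\R=0$ for some nonzero $\bm{w}\in\ell^1$.
\end{prop}

\begin{proof}
The quantity $q_W\sum_{j\geq1}N_{i,j}$ is the probability that level $0$ is first entered from a state $(1,j)$ with $j\geq1$, so it is at most $1$. Moreover, $N_{i,0}\leq N_{0,0}<\infty$, by the strong Markov property and irreducibility. Thus $\bm{N}$, and hence $\R$, has bounded row sums. By the forbidden steps, the first three rows of $\A_1$ vanish outside the first two columns. They are therefore linearly dependent, which gives $\bm{w}\neq0$ with $\bm{w}\A_1=0$.
\end{proof}

\section{Equilibrium analysis}\label{sec-eq}
For $|x|,|y|\leq1$, define
\[
a(x)=\sum_{n\geq1}\pi_{n,0}x^{n-1},\qquad
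b(y)=\sum_{m\geq1}\pi_{0,m}y^{m-1},\qquad
f(x,y)=\sum_{n,m\geq1}\pi_{n,m}x^{n-1}y^{m-1}.
\]
Set $Q(x,y)=\sum q_{s,t}(x^sy^t-1)$, and introduce the polynomials $K=xyQ$ (the kernel) and
\[
H=x\sum h_{s,t}(x^sy^t-1),\qquad V=y\sum v_{s,t}(x^sy^t-1),\qquad W=\sum r_{s,t}(x^sy^t-1).
\]
Multiplying the equilibrium equation of state $(n,m)$ by $x^ny^m$ and summing yields
\begin{equation}\label{funct}
K(x,y)f(x,y)+E(x,y)=0,\qquad E(x,y):=H(x,y)a(x)+V(x,y)b(y)+W(x,y)\pi_{0,0}.
\end{equation}

\subsection{The small root of the kernel}

\begin{prop}\label{root}
There is a function $Y$, continuous on $|x|\geq1$ and holomorphic on $|x|>1$, such that $K(x,Y(x))=0$ and the following hold:
\begin{itemize}
\item[i)] $|Y(x)|\leq\max\{1,|x|/c\}$ for a constant $c\geq1$, with $c>1$ if $M_x<0$;
\item[ii)] $H(x,Y(x))$ is not identically zero on $|x|>1$;
\item[iii)] $K(x,y)=(y-Y(x))L(x,y)$, where $L(x,y)=q_{-1,1}(y+Y(x))+q_{-1,0}-qx$ has no zeros with $|x|>1$ and $|y|<|x|$.
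\end{itemize}
\end{prop}

\begin{proof}
Since every interior step has $s+t\leq0$,
\begin{equation}\label{scale}
Q(\theta\xi,\theta\eta)\leq Q(\xi,\eta),\qquad \xi,\eta>0,\ \theta\geq1.
\end{equation}
Let $Y_0=0$ and $Y_{k+1}(x)=q^{-1}\sum q_{s,t}\,x^sY_k(x)^{t+1}$, with $0^0=1$. These are Laurent polynomials whose coefficients are nonnegative and nondecreasing in $k$. If $\xi,\eta>0$ and $Q(\xi,\eta)\leq0$, then $Y_k(\xi)\leq\eta$ for all $k$, because $Y_k(\xi)\leq\eta$ implies $Y_{k+1}(\xi)\leq\eta\,(1+Q(\xi,\eta)/q)\leq\eta$. This applies to every $\xi=\eta\geq1$, by \eqref{scale} and $Q(1,1)=0$. Hence the $Y_k$ converge to a Laurent series $Y$ with nonnegative coefficients, which converges uniformly on every annulus $1\leq|x|\leq\xi$. In the limit, the recursion reads $K(x,Y(x))=0$. Using \eqref{scale} with $\theta=|x|/\xi$, we obtain, for $\xi\geq1$ and $\eta>0$,
\begin{equation}\label{key}
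Q(\xi,\eta)\leq0\quad\Longrightarrow\quad |Y(x)|\leq Y(|x|)\leq\frac{\eta}{\xi}\,|x|\quad\text{for all }|x|\geq\xi.
\end{equation}
Each of the three assertions follows from a choice of $(\xi,\eta)$.

i) Choose $c\geq1$ with $Q(\xi,1)\leq0$ for $1\leq\xi\leq c$. As $\partial_xQ(1,1)=M_x$, we can take $c>1$ if $M_x<0$. Apply \eqref{key} with $\xi=\min\{|x|,c\}$ and $\eta=1$.

ii) There is a real $\lambda$ with $M_x+\lambda M_y<0$ and $M'_x+\lambda M'_y<0$. Indeed, if $M_y<0$, take $\lambda$ in the interval $(-M_x/M_y,\,-M'_x/M'_y)$, which is nonempty by \eqref{drift}. If $M_y\geq0$, then $M_x<0$ and any sufficiently negative $\lambda$ will do. Differentiation at $\xi=1$ shows that $Q(\xi,\xi^\lambda)<0$ and $H(\xi,\xi^\lambda)<0$ for $\xi$ slightly larger than $1$. By \eqref{key}, $0\leq Y(\xi)\leq\xi^\lambda$. Since $H(\xi,\cdot)$ is increasing, $H(\xi,Y(\xi))<0$.

iii) The factorisation follows by expanding $K(x,y)-K(x,Y(x))$. If $q_{-1,1}=0$, then $L=q_{-1,0}-qx\neq0$. Otherwise $Q(1,q_S/q_{-1,1})=0$, so \eqref{key} gives $q_{-1,1}|Y(x)|\leq q_S|x|$. As $q=q_{-1,1}+q_{-1,0}+q_S$,
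\[
|L(x,y)|\geq q|x|-q_{-1,0}-q_{-1,1}|y|-q_S|x|\geq q_{-1,1}(|x|-|y|)>0.\qedhere
\]
\end{proof}

Interchanging the coordinates gives a root $X(y)$ and a constant $c'\geq1$, with $c'>1$ if $M_y<0$. Since one of $M_x$, $M_y$ is negative, $cc'>1$.

\subsection{Continuation of the boundary functions}

\begin{prop}\label{scalar}
The functions $a$ and $b$ extend meromorphically to $\C$, and $E(x,Y(x))=0$ as a meromorphic function on $|x|>1$.
\end{prop}

\begin{proof}
Let $\rho_a,\rho_b\in[1,\infty]$ be the radii of the largest open discs about $0$ to which $a$ and $b$ extend meromorphically. The extensions have no poles in the closed unit disc, since $a$ and $b$ are bounded there. We claim that
\begin{equation}\label{gain}
\rho_a\geq c\rho_b.
\end{equation}
By symmetry, we then also have $\rho_b\geq c'\rho_a$, and $cc'>1$ forces $\rho_a=\rho_b=\infty$.

To prove \eqref{gain}, we may assume $c\rho_b>1$. Put
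\[
D(x)=H(x,Y(x)),\qquad Z(x)=V(x,Y(x))\,b(Y(x))+W(x,Y(x))\,\pi_{0,0}.
\]
The function $Z$ is meromorphic in the annulus $1<|x|<c\rho_b$, and it is finite and continuous on and just outside the unit circle. This follows from Proposition~\ref{root}~i). If $\rho_b=1$, then $|Y|\leq1$ on the annulus, so the series for $b(Y)$ converges uniformly. If $\rho_b>1$, then $|Y|<\rho_b$ on the annulus and $|Y|\leq1$ on the unit circle. In both cases, \eqref{funct} gives $Da+Z=0$ on the unit circle.

We would like to define $a=-Z/D$ on the annulus, but $D$ may vanish on the circle, so we first replace it by a polynomial. Since $H$ has degree one in $y$, eliminating $Y$ from $D=H(x,Y)$ and $K(x,Y)=0$ gives
\[
P_0+P_1D+P_2D^2=0
\]
for polynomials $P_i(x)$, not all zero. By Proposition~\ref{root}~ii), we may cancel powers of $D$ and so assume $P_0\not\equiv0$. On the unit circle we now have
\begin{equation}\label{glue}
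P_0\,a=(P_1+P_2D)\,Z.
\end{equation}
The left side is holomorphic inside the circle, the right side is holomorphic just outside, and both are continuous up to the circle. By Morera's theorem they continue each other. Dividing by $P_0$ extends $a$ meromorphically to $|x|<c\rho_b$, which proves \eqref{gain}.

Finally, as $\rho_b=\infty$, Equation \eqref{glue} holds on all of $|x|>1$. Multiplying it by $D/P_0$ gives $Da+Z=0$ there.
\end{proof}

\section{Invariant measure properties}\label{sec-main}
We now pass from the boundary functions to the vector $\bm{F}(x)=\sum_{n\geq1}x^{n-1}\bpi_n$. Its entries are the Taylor coefficients in $y$ of $a(x)+yf(x,y)$.

\begin{prop}\label{vector}
The function $\bm{F}$ extends to a meromorphic function on $\C$ with values in $\ell^1$. It has the same poles as $a$, with the same orders.
\end{prop}

\begin{proof}
Since $K(0,1)=q_W>0$, Equation \eqref{funct} with $y=1$ shows that $\sum_n\|\bpi_n\|x^{n-1}=a(x)+f(x,1)$ extends meromorphically to $\C$. Being bounded on the unit disc, it has no poles with $|x|\leq1$. Hence, for some $\varepsilon>0$, the series for $\bm{F}$ converges in norm on $|x|<1+\varepsilon$, and \eqref{funct} remains valid for these $x$ and $|y|\leq1$. For $1<|x|<1+\varepsilon$, the entries of $\bm{F}(x)$ are therefore the Taylor coefficients in $y$ of
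\begin{equation}\label{g}
g(x,y)=a(x)-y\,\frac{E(x,y)}{(y-Y(x))\,L(x,y)}.
\end{equation}
We show that this formula continues $\bm{F}$ to all of $|x|>1$.

Fix $|x_0|>1$, and let $k\geq0$ be the order of the pole of $a$ at $x_0$. Choose $\eta\in(1,|x_0|)$ such that $b$ is holomorphic on $|y|<\eta$, and a disc $U\subset\{|x|>\eta\}$ about $x_0$ containing no other pole of $a$. On $U\times\{|y|<\eta\}$, the function $(x-x_0)^kE(x,y)$ is holomorphic. By Proposition~\ref{scalar} it vanishes wherever $y=Y(x)$, so it stays holomorphic after division by $y-Y(x)$. By Proposition~\ref{root}~iii), $L$ has no zeros in this set. Thus $(x-x_0)^kg(x,y)$ is holomorphic there. As $\eta>1$, Cauchy's estimates show that its Taylor coefficients in $y$ decay geometrically, locally uniformly in $x$. They therefore form a holomorphic map $U\to\ell^1$. So $\bm{F}$ has a pole of order at most $k$ at $x_0$, and the order is exactly $k$ because the first entry of $\bm{F}$ is $a$.
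\end{proof}

By \eqref{mg}, for $|\alpha|>\|\R\|$,
\begin{equation}\label{Phi}
\bPhi(\alpha):=\bpi_1(\alpha\I-\R)^{-1}=\sum_{n\geq1}\alpha^{-n}\bpi_n=\alpha^{-1}\bm{F}(\alpha^{-1}).
\end{equation}

\begin{defn}[Spectrum under $\bpi_1$]
A point is regular if it lies in a connected open set containing $\{|\alpha|>\|\R\|\}$ to which $\bPhi$ extends holomorphically, with values in $\ell^1$. The spectrum of $\R$ under $\bpi_1$, denoted by $\spec$, is the set of all other points of $\C$.
\end{defn}

\begin{thm}\label{main}
Under Assumptions~\ref{asmp}, the function $\bPhi$ extends meromorphically to $\C\setminus\{0\}$, and the following hold:
\begin{itemize}
\item[i)] Every point of $\spec$ is an eigenvalue of $\R$, with a left eigenvector in $\ell^1$.
\item[ii)] The set $\spec$ is at most countable.
\item[iii)] Its only possible accumulation point is $0$. The point $0$ is always an eigenvalue of $\R$. It also belongs to $\spec$ whenever $\bPhi$ is not rational, in particular whenever $\bPhi$ has infinitely many poles.
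\item[iv)] The nonzero points of $\spec$ are exactly the poles of $\bPhi$ in $\C\setminus\{0\}$.
\end{itemize}
\end{thm}

\begin{proof}
The extension is given by \eqref{Phi} and Proposition~\ref{vector}. This yields iv). Since poles are isolated, it also yields ii) and the first claim of iii). The point $0$ is an eigenvalue by Proposition~\ref{bounded}. If $0$ is regular, then $\bPhi$ is meromorphic on the Riemann sphere, hence rational. This proves iii).

As $\R$ is bounded, the identity $\bPhi(\alpha)(\alpha\I-\R)=\bpi_1$ persists under continuation. At a pole $\alpha_0\neq0$ of order $k$, multiply it by $(\alpha-\alpha_0)^k$ and let $\alpha\to\alpha_0$. The nonzero vector $\bm{p}=\lim(\alpha-\alpha_0)^k\bPhi(\alpha)$ then satisfies $\bm{p}\R=\alpha_0\bm{p}$, which proves i).
\end{proof}

\begin{remark}
Suppose, as in \cite{KP}, that $\bpi_n=\sum_k\alpha_k^n\bm{p}_k$ for all $n\geq1$, with absolute convergence in $\ell^1$, distinct nonzero $\alpha_k\to0$ and $\bm{p}_k\neq0$. Then \eqref{Phi} gives $\bPhi(\alpha)=\sum_k\alpha_k\bm{p}_k/(\alpha-\alpha_k)$. So $\spec=\{\alpha_k\}_{k\geq0}\cup\{0\}$, which is the set described in \cite[Theorem~5.1]{KP}, and our eigenvectors are multiples of the $\bm{p}_k$.
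\end{remark}

\section{Further spectral properties}\label{sec-further}

\subsection{The rate matrix as a compact operator}
In \cite[Definition~5.1]{KP}, the spectrum is defined for an operator on a Hilbert space, which is left unspecified. The theorem also holds in that sense, for a space built from $\bpi_1$. We use the Riesz--Schauder theorem \cite[Section~VII.4]{DS}: the spectrum of a compact operator is at most countable, and each of its nonzero points is a pole of the resolvent and an eigenvalue of both the operator and its dual.

\begin{thm}\label{compact}
Under Assumptions~\ref{asmp}, there is an $\R$-invariant Hilbert space $\mathcal{H}$, continuously embedded in $\ell^1$ and containing $\bpi_1$, on which $\R$ is compact. The spectrum of $\R$ on $\mathcal{H}$ is $\spec\cup\{0\}$. All its points are eigenvalues, and the nonzero ones are poles of $(\alpha\I-\R)^{-1}$.
\end{thm}

\begin{proof}
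List the nonzero poles of $\bPhi$, repeated according to their orders, as $\alpha_0,\alpha_1,\ldots$, and pad the list with zeros if it is finite. Then $\alpha_k\to0$. Put
\[
\bm{u}_k=\bpi_1\prod_{j<k}(\R-\alpha_j\I)=\frac{1}{2\pi i}\oint_{|\alpha|=\|\R\|+1}\ \prod_{j<k}(\alpha-\alpha_j)\,\bPhi(\alpha)\,d\alpha,\qquad k\geq0.
\]
Take any circle $|\alpha|=\varepsilon$ free of poles. For large $k$ the integrand has no poles outside it, so the contour can be moved there. This gives $\|\bm{u}_k\|\leq C_\varepsilon\prod_{j<k}(\varepsilon+|\alpha_j|)$, and hence $\|\bm{u}_k\|^{1/k}\to0$. The numbers $\delta_k=1/k+2\sup_{j\geq k}\|\bm{u}_j\|^{1/j}$, $k\geq1$, therefore decrease to $0$, and the vectors $\bm{e}_k=\bm{u}_k/(\delta_1\cdots\delta_k)$ satisfy
\[
\|\bm{e}_k\|\leq2^{-k},\qquad \bm{e}_k\R=\alpha_k\bm{e}_k+\delta_{k+1}\bm{e}_{k+1},\qquad k\geq0.
\]
Add the vector $\bm{e}_{-1}=\bm{w}$ of Proposition~\ref{bounded}. Let $\mathcal{H}$ be the range of the bounded map $\ell^2\to\ell^1$, $(z_k)\mapsto\sum_{k\geq-1}z_k\bm{e}_k$, with the quotient norm. On $\mathcal{H}$, the operator $\R$ is induced by a bidiagonal matrix on $\ell^2$ whose entries tend to $0$. Hence it is compact, and it has the eigenvalue $0$.

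It remains to identify the nonzero spectrum. The resolvent set on $\mathcal{H}$ is connected and the resolvent applied to $\bpi_1$ continues $\bPhi$ to it, so every pole of $\bPhi$ is in the spectrum. Conversely, let $\alpha\neq0$ be in the spectrum. Then some nonzero bounded functional $\varphi$ on $\mathcal{H}$ satisfies $\varphi(\bm{u}\R)=\alpha\varphi(\bm{u})$ for all $\bm{u}$. Thus
\[
\varphi(\bm{e}_{-1})=0,\qquad \varphi(\bm{e}_{k+1})=\frac{\alpha-\alpha_k}{\delta_{k+1}}\,\varphi(\bm{e}_k),\quad k\geq0,
\]
and so $\varphi(\bm{e}_0)\neq0$. If $\alpha$ were none of the $\alpha_k$, then $|\varphi(\bm{e}_k)|\to\infty$. This is impossible, since each $\bm{e}_k$ has norm at most $1$ in $\mathcal{H}$.
\end{proof}

\begin{remark}\label{disc}
If $q_{1,-1}>0$, then on the whole of $\ell^1$ the eigenvalues of $\R$ fill a disc about $0$. Indeed, conditioning on the first jump gives $\bm{U}\bm{N}=-\I$, where $\bm{U}=\A_0+\A_1\bm{N}\A_{-1}$. The shift $\bm{u}\bm{S}=(0,u_0,u_1,\ldots)$ satisfies $\bm{S}\A_1=q_{1,-1}\I$. So $\bm{T}=-\bm{U}\bm{S}/q_{1,-1}$ is bounded and $\bm{T}\R=\I$. For every $|\alpha|<1/\|\bm{T}\|$, the nonzero vector $\bm{p}=\sum_{k\geq0}\alpha^k\bm{w}\bm{T}^k\in\ell^1\subset\ell^2$ then satisfies $\bm{p}\R=\alpha\bm{p}$. The words ``under $\bpi_1$'' therefore cannot be dropped. A continuum of eigenvalues also occurs for the tandem Jackson network \cite{KST}.
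\end{remark}

\subsection{Calculation of the eigenvalues and eigenvectors}
The recursion of the compensation approach now appears as a consequence of the proof.

\begin{cor}\label{calc}
Let $1/x_0$ be a nonzero point of $\spec$.
\begin{itemize}
\item[i)] A corresponding left eigenvector is given by $\sum_{m\geq0}p_my^m=1-yH(x_0,y)/K(x_0,y)$.
\item[ii)] The sequence $x_0$, $y_0=Y(x_0)$, $x_1=X(y_0)$, $y_1=Y(x_1),\ldots$ reaches, after finitely many steps outside the closed unit disc, a zero $x_j$ of $H(x,Y(x))$ or a zero $y_j$ of $V(X(y),y)$.
\end{itemize}
\end{cor}

\begin{proof}
For i), take the leading Laurent coefficient of \eqref{g} at $x_0$. For ii), the identity $E(x,Y(x))=0$ shows that if $x$ is a pole of $a$, then either $H(x,Y(x))=0$ or $Y(x)$ is a pole of $b$. In the latter case $1<|Y(x)|\leq|x|/c$. The same holds with the coordinates interchanged. Since $cc'>1$, such a chain of poles must terminate.
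\end{proof}

\section{Example: the join the shortest queue model}\label{sec-jsq}
Take two exponential servers of rate $1$ and Poisson arrivals of rate $2\rho$, with $0<\rho<1$. Let $n$ be the length of the shorter queue and $m$ the difference of the two lengths. Assumptions~\ref{asmp} hold, with
\[
K=y^2-2(1+\rho)xy+x(2\rho x+1),\quad H=2(\rho x+1)y-2(1+\rho)x,\quad V=2\rho x+1-(1+2\rho)y.
\]
The common zeros of $K$ and $V$ have $y\in\{0,1\}$. The only common zero of $K$ and $H$ with $|x|>1$ and $|y|\leq|x|$ is $(\rho^{-2},\rho^{-1})$. By Corollary~\ref{calc}, every nonzero point of $\spec$ is therefore obtained from $\alpha_0=\rho^2$ by solving the kernel equation alternately in $y$ and in $x$. The second root of $K(\rho^{-2},\cdot)$ is $1/\beta_0$, with $\beta_0=\rho^2/(2+\rho)$, and the formula for the eigenvector at $\alpha_0$ gives
\[
p_0=1,\qquad p_m=\frac{2(1+\rho)}{\rho}\,\beta_0^m,\quad m\geq1.
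\]
The values of $\alpha_0$ and $\beta_0$ agree with those in \cite[Section~7]{KP}.

\section{Conclusions and future work}\label{sec-concl}
For walks satisfying Assumptions~\ref{asmp}, the spectral properties of $\R$ under $\bpi_1$ follow from the inequality \eqref{key}: each passage from one axis to the other and back multiplies the radius of meromorphy by a fixed factor greater than one. The argument neither uses nor reproves the convergence of the series of product-forms. Recovering that series in this way would require bounds on $\bPhi$ along small circles about $0$, which we leave for future work.

\end{document}
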